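# A short convergence proof for the exponential method for nonsmooth equations at solutions with nonzero components

Claude

*Autonomous unpublished manuscript*

**Summary**

We prove that Śmietański's exponential method converges locally and superlinearly to a semismooth, BD-regular solution with no zero component, and quadratically under strong semismoothness. The proof starts from the definitions and obtains both rates from one integral identity. The condition on the components is missing from the published theorem, which is false without it. We show that the conclusion fails at every semismooth, BD-regular solution with a zero component, so the proof covers every case in which the published statement is true.

**KEYWORDS**

B-differential, exponential method, nonsmooth equations, quadratic convergence, semismoothness, superlinear convergence

## 1 | INTRODUCTION

Let $F:R^n\to R^n$ be locally Lipschitz, and let $x^*$ be a solution of the system

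$$F(x)=0. \tag{1}$$

Extending a scalar formula of Chen and Li [1], Śmietański [2] proposed to solve (1) by the iteration

$$V_kh^{(k)}=-F(x^{(k)}),\qquad x_i^{(k+1)}=x_i^{(k)}\exp\left\{\frac{h_i^{(k)}}{x_i^{(k)}}\right\},\quad i=1,\dots,n, \tag{2}$$

with an arbitrary matrix $V_k$ from the B-differential of $F$ at $x^{(k)}$. Theorem 1 of [2] asserts that (2) is locally well defined and superlinearly convergent if $F$ is semismooth and BD-regular at $x^*$, and quadratically convergent if $F$ is also strongly semismooth there.

This assertion needs a correction. For $n=1$ and $F(x)=x$, all its hypotheses hold, but (2) gives $x^{(k+1)}=x^{(k)}/e$, which converges only linearly. We prove both rates under the additional condition that no component of $x^*$ vanishes, and we prove that this condition is necessary for every such $F$.

The closest earlier results are the convergence theorems of Qi and Sun [3] and Qi [4] for the additive update $x^{(k)}+h^{(k)}$. The analysis in [2] follows theirs. It compares both $F(x)$ and $V(x-x^*)$ with the directional derivative at $x^*$, quoting a separate result for each comparison and another for the bound on $V^{-1}$. One can also regard (2) as Newton's method in the variables $\log|x_i|$. Burachik et al. [5] studied Newton's method under changes of variables for smooth systems. For nonsmooth systems, this observation reduces the problem to Qi's theorem, and so to the same auxiliary results.

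Our proof compares $F(x)$ with $V(x-x^*)$ directly, by integrating the ordinary Jacobian along a ray that passes within $\|x-x^*\|^2$ of $x$. It quotes only the theorems of Rademacher and Fubini and the fundamental theorem of calculus for Lipschitz functions. The individual devices are known. Integration along almost every line underlies Clarke's mean value theorem [6, Proposition 2.6.5], and compactness of the set of unit directions is used in [3]. Sun and Sun [7] showed that semismoothness can be tested at points of differentiability. Here these ideas are combined into one argument that needs no preliminary theory of semismooth functions.

Section 2 contains the definitions. Section 3 proves the convergence theorem and its converse, and Section 4 gives an example and conclusions.

## 2 | PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $N(x^*,r)$ for the closed Euclidean ball of radius $r$ about $x^*$. We work in an open ball about $x^*$ on which $F$ has Lipschitz constant $L$.

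Let $D_F$ be the Borel set of points $y$ at which $F$ is differentiable, with Jacobian $JF(y)$. Rademacher's theorem states that its complement has measure zero. The *B-differential* $\partial_BF$ is the set-valued map whose graph is the closure of

$$\{(y,JF(y)):y\in D_F\}.$$

Thus its graph is closed, its values are nonempty sets of matrices of norm at most $L$, and $JF(y)\in\partial_BF(y)$ for $y\in D_F$. The generalized Jacobian is $\partial F(x)=\operatorname{conv}\partial_BF(x)$. The function $F$ is *BD-regular* at $x^*$ if $\partial_BF(x^*)$ contains no singular matrix.

Following Mifflin [8] and Qi and Sun [3], we call $F$ *semismooth* at $x^*$ if, for every $\bar u\in R^n$,

$$Wv\ \text{ has a limit as }\ s\downarrow0,\quad v\to\bar u,\quad W\in\partial F(x^*+sv). \tag{3}$$

It is *strongly semismooth* at $x^*$ if, in addition,

$$Wd-F'(x^*;d)=O(\|d\|^2)\quad\text{as } d\to0,\quad W\in\partial F(x^*+d),$$

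where $F'(x^*;d)=\lim_{s\downarrow0}(F(x^*+sd)-F(x^*))/s$. The difference quotients show that $F'(x^*;\cdot)$ is positively homogeneous and has Lipschitz constant $L$. With $d=sv$, the last condition therefore gives

$$Wv=F'(x^*;v)+O(s)\quad\text{as } s\downarrow0,\ \text{ uniformly in }\|v\|\le2,\ W\in\partial F(x^*+sv). \tag{4}$$

## 3 | CONVERGENCE OF THE EXPONENTIAL METHOD

For one step of (2) from a point $x$, with $V\in\partial_BF(x)$, we write

$$h=-V^{-1}F(x),\qquad x_i^+=x_i\exp(h_i/x_i).$$

**Theorem 1** (Convergence theorem). *Let $F$ be semismooth and BD-regular at a solution $x^*$ of (1), and let $x_i^*\ne0$ for all $i$. For every sufficiently small $r>0$, every $x^{(0)}\in N(x^*,r)$ and every choice of $V_k\in\partial_BF(x^{(k)})$, the iterates (2) are well defined, stay in $N(x^*,r)$ and converge Q-superlinearly to $x^*$. They converge Q-quadratically if $F$ is strongly semismooth at $x^*$.*

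*Proof.* Write $x=x^*+tu$ with $t>0$ and $\|u\|=1$. We claim that every $V\in\partial_BF(x)$ is nonsingular for small $t$ and that, uniformly in $u$ and $V$,

$$x+h-x^*=o(t),\qquad\text{with } O(t^2)\text{ in the strongly semismooth case.} \tag{5}$$

If the claim failed, there would be a sequence of triples $(t,u,V)$ with $t\downarrow0$ such that it failed along every subsequence. By compactness, it therefore suffices to check it along sequences with $u\to\bar u$ and $V\to\bar V$. Then $\bar V\in\partial_BF(x^*)$ is nonsingular, so $V^{-1}$ eventually exists and is bounded.

For each $s>0$, Rademacher's theorem gives $x^*+sw\in D_F$ for almost every $w\in R^n$. By Fubini's theorem, almost every $w$ satisfies $x^*+sw\in D_F$ for almost every $s>0$. For each triple, choose such a $w$ with $\|w-u\|\le t$. Then $\|F(x)-F(x^*+tw)\|\le Lt^2$. The Lipschitz function $s\mapsto F(x^*+sw)$ vanishes at $0$ and is the integral of its derivative, so

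$$V(x+h-x^*)=tVu-F(x)=\int_0^t\big[Vu-JF(x^*+sw)w\big]\,ds+O(t^2). \tag{6}$$

Both $u$ and $w$ tend to $\bar u$. By (3), the two terms in the bracket tend to the same limit, uniformly in $s$, so the integral is $o(t)$. In the strongly semismooth case, (4) shows that the bracket equals $F'(x^*;u)-F'(x^*;w)+O(t)=O(t)$, so the integral is $O(t^2)$. Multiplying (6) by $V^{-1}$ proves (5).

In particular, $h=O(t)$. Since $x_i^*\neq0$, the component $x_i$ is bounded away from zero for small $t$, and $e^z=1+z+O(z^2)$ gives

$$x_i^+=x_i+h_i+O(t^2). \tag{7}$$

Hence $x^+-x^*$ also satisfies the estimates in (5). At $x=x^*$ we have $h=0$ and $x^+=x^*$. On every sufficiently small ball, each step is thus well defined and at least halves the error. The iterates stay in the ball and converge to $x^*$, and the estimates for $x^+-x^*$ give the two rates. □

The condition $x_i^*\ne0$ entered only in (7), for the index $i$ concerned. The proof in [2] also expands the exponential at zero, but $h_i/x_i$ need not tend to zero when $x_i^*=0$. The next result shows that no other argument can remove the condition.

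**Theorem 2** (Necessity of the condition). *Let $F$ be semismooth and BD-regular at a solution $x^*$ of (1), and let $I=\{i:x_i^*=0\}$ be nonempty. There is $r>0$ such that every sequence generated by (2) that stays in $N(x^*,r)$, and has $|x_i^{(0)}|=\|x^{(0)}-x^*\|_\infty>0$ for some $i\in I$, satisfies*

$$\|x^{(k)}-x^*\|_\infty\ge3^{-k}\|x^{(0)}-x^*\|_\infty,\qquad k=0,1,2,\dots. \tag{8}$$

*In particular, the conclusion of Theorem 1 fails at $x^*$.*

*Proof.* Put $\delta=\|x-x^*\|_\infty$. Estimate (5) still holds, and (7) holds for the indices outside $I$. We can therefore choose $r$ so that every step from a point $x\in N(x^*,r)$ satisfies

$$|x_i+h_i|\le\delta/20\quad(i\in I),\qquad |x_j^+-x_j^*|\le\delta/4\quad(j\notin I).$$

If $|x_i|=\delta>0$ for some $i\in I$, then $h_i/x_i\ge-21/20$, and so

$$|x_i^+|\ge e^{-21/20}\delta>\delta/3.$$

The new error in the maximum norm thus exceeds $\delta/3$ and is again attained at an index in $I$. Induction gives (8).

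For small $\tau>0$, the starting points $x^*+\tau(1,\dots,1)^T$ satisfy the hypothesis on $x^{(0)}$ and have no zero component. By (8), their iterates cannot both stay in $N(x^*,r)$ and converge superlinearly to $x^*$. □

*Remark 1.* A small change in the method removes the restriction on $x^*$. Fix $\eta>0$. Use the exponential update for the components with $|x_i|\ge\eta$, and put $x_i^+=x_i+h_i$ for the others. Then (7) holds for every $i$, whatever the value of $x_i^*$. For this modified method, the proof of Theorem 1 gives all its conclusions with no condition on the components of $x^*$.

*Remark 2.* Assumption 1 of [2] replaces semismoothness by the estimate

$$F(x)-F(x^*)-V(x-x^*)=o(\|x-x^*\|),\qquad V\in\partial_BF(x),$$

or by its version with $O(\|x-x^*\|^2)$. This bounds the middle term of (6) directly. For a BD-regular solution with nonzero components, the same proof then gives superlinear or quadratic convergence, respectively, and the integral is not needed.

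## 4 | AN EXAMPLE AND CONCLUSIONS

Both kinds of behavior occur for the second test function of [2],

$$F(x)=\begin{bmatrix}|x_1|+(x_2-1)^2-1\\ (x_1-1)^2+|x_2|-1\end{bmatrix}.$$

Near the solution $(1,1)$, this function is polynomial, and its Jacobian at $(1,1)$ is the identity. Theorem 1 gives quadratic convergence there.

At the solution $(0,0)$, the function is strongly semismooth, and its B-differential consists of the four nonsingular matrices with diagonal entries $\pm1$ and off-diagonal entries $-2$. Here $I=\{1,2\}$, so Theorem 2 applies to a tail of any sequence generated by (2) that converges to the origin. No such sequence converges superlinearly. For instance, a step from $(a,a)$ with $a<0$ leads to $(a^+,a^+)$, where

$$a^+=a\exp\left\{-\frac{3-a}{3-2a}\right\}.$$

These iterates converge linearly, with asymptotic ratio $1/e$. The computed orders between $1.020$ and $1.347$ reported for the origin in Table 2 of [2] are therefore not asymptotic orders.

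In summary, at a semismooth, BD-regular solution, method (2) is locally well defined and superlinearly convergent exactly when no component of the solution is zero. The customary route to the Newton estimate (5) passes through four results:

1. the existence of the directional derivative of a semismooth function;
2. the characterization of semismoothness through that derivative;
3. the uniform first-order expansion of $F$;
4. the second-order expansion of $F$ under strong semismoothness.

Identity (6) replaces all four. The bound on the inverse matrices comes from the same subsequence that fixes the direction $\bar u$, and the exponential update adds only the line (7).
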